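# UNIVERSAL CONSISTENCY OF THE PRODUCT NEAREST NEIGHBOR DENSITY ESTIMATE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an i.i.d. sample $X_1,\dots,X_n$ with density $f$ on $\mathbb R^2$, let $R_n(x)$ be the $k_n$-th smallest of the products $|x_1-X_{i1}|\,|x_2-X_{i2}|$. We show that the scale-invariant estimate
$$\frac{k_n}{4n\log(n/k_n)\,R_n(x)}$$
of Devroye and Krzyżak tends to $f(x)$ in probability at almost all $x$, for every density $f$, if and only if $k_n\to\infty$ and $k_n/n\to0$. This rests on a new differentiation theorem: averages over planar hyperbolic crosses satisfy a weak type $(1,1)$ inequality. Thus they differentiate every integrable function, although the rectangles that make up the crosses do not. The proof goes through a maximal inequality for antidiagonal sums of two-parameter martingales.

**Keywords and phrases.** Density estimation, nearest neighbor estimate, universal consistency, hyperbolic cross, differentiation of integrals, two-parameter martingale.

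**Mathematics Subject Classifications:** Primary 62G07, 42B25. Secondary 60G48.

## 1. Introduction.

The nearest neighbor density estimate of Loftsgaarden and Quesenberry (1965) is consistent almost everywhere for all densities, but its ranking of the data depends on the units of the coordinates. Devroye and Krzyżak (2002) removed this dependence by ranking according to the product of the coordinatewise distances. In the plane, their estimate is
$$g_n(x)=\frac{k_n}{4n\log(n/k_n)\,R_n(x)},\qquad 1\le k_n<n,$$
with $R_n(x)$ as in the abstract.

They outlined a proof of weak consistency almost everywhere when $k_n\to\infty$, $k_n=o(\log n)$, and $f$ and its marginals belong to $L\log L$. The last condition comes from the theorem of Jessen, Marcinkiewicz and Zygmund (1935) on differentiation by rectangles, which fails for general integrable functions (Saks, 1935). It thus appeared that scale invariance might cost us universality. In the plane, it does not.

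**THEOREM 1.** *If $k_n\to\infty$ and $k_n/n\to0$, then for every density $f$ on $\mathbb R^2$, $g_n(x)\to f(x)$ in probability at almost all $x$. If also $k_n/\log n\to\infty$, the convergence is almost sure. The first two conditions are necessary, even for the uniform density on a square.*

Section 2 states the underlying differentiation theorem, sections 3 through 7 prove it, and section 8 deduces Theorem 1. Our argument uses the linear order of an antidiagonal of $\mathbb Z^2$, and we do not settle the case of three or more coordinates. The letter $C$ denotes absolute constants.

## 2. Hyperbolic crosses and the differentiation of integrals.

For $0<r\le1/2$, the hyperbolic cross $H_r=\{y\in[-1,1]^2:|y_1y_2|\le r\}$ has area $|H_r|=4r(1+\log(1/r))$.

**THEOREM 2.** *For $f\in L_1(\mathbb R^2)$ and $\lambda>0$,*
$$\Big|\Big\{x:\sup_{r}\frac1{|H_r|}\int_{H_r}|f(x+y)|\,dy>\lambda\Big\}\Big|\le\frac{C\|f\|_1}{\lambda}.$$
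*Moreover, $|H_r|^{-1}\int_{H_r}|f(x+y)-f(x)|\,dy\to0$ as $r\downarrow0$, at almost all $x$.*

For $f$ on $[0,1)^2$, let $f_{jk}(x)$ be the average of $f$ over the dyadic $2^{-j}\times2^{-k}$ rectangle containing $x$. Theorem 2 will follow from its dyadic form.

**THEOREM 3.** *For integrable $f\ge0$ on $[0,1)^2$ and $\lambda>0$,*
$$\Big|\Big\{\sup_{t\ge0}\frac1{t+1}\sum_{j+k=t}f_{jk}>\lambda\Big\}\Big|\le\frac{C\|f\|_1}{\lambda}.$$

These averages are the Cesàro means of the hyperbolic partial sums of the double Haar series. Since dyadic step functions are dense, those means converge almost everywhere for every integrable function.

Each nested family of rectangles obeys a weak type inequality, but averaging such inequalities loses a logarithm (Stein and Weiss, 1969). The loss can be real. Chen, Ji and Wang (2026) use averages of nested dyadic rectangles to answer Stein's question on rough maximal operators in the negative. In their example, successive rectangles adaptively narrow down a scale at which all contributions add up. On the positive side, Sjögren (1983) and Rönning (1999) prove convergence theorems for the square root of the Poisson kernel in the bidisk. That kernel averages over a two-dimensional range of shapes $(j,k)$, whereas a cross offers only the line $j+k=t$.

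We approximate the sum along this line by two processes of bounded variation in $t$. One is accurate at times $t$ chosen by looking to the left, and the other at times chosen by looking below. We then show that the two agree wherever times can be chosen from both sides. This forces the sum to oscillate rarely. Approximation at stopping times by paths of bounded variation is familiar from Lépingle (1976) and Pisier and Xu (1988), and the exponential bound in Lemma 4 is in the spirit of Freedman (1973).

## 3. Arrays and stops.

Regard $[0,1)^2$ as a probability space. Let $\mathcal F_j$ be generated by the first $j$ binary digits of $x_1$ and all of $x_2$. Let $\mathcal G_k$ be generated by all of $x_1$ and the first $k$ digits of $x_2$. The corresponding conditional expectations $\mathbf E_j$ and $\mathbf E^k$ commute.

An *array* is a family of random variables $b_{jk}\ge0$, zero unless $0\le j,k\le N$, such that:

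1. $b_{jk}$ is measurable for both $\mathcal F_j$ and $\mathcal G_k$;
2. $\mathbf E_jb_{j+1,k}\le b_{jk}$ and $\mathbf E^kb_{j,k+1}\le b_{jk}$ for $j,k\ge0$;
3. $\sum_jb_{jk}\le1$ for every *row* $k$, and $\sum_kb_{jk}\le1$ for every *column* $j$.

Columns increase to the right and rows increase upward. Every construction has a mirror image, obtained by exchanging the coordinates. Through section 6, a *rectangle* is a product of two intervals of integers. At *time* $t$, put
$$Y_t(R)=\sum_{(j,k)\in R,\ j+k=t}b_{jk},\qquad Y^*=\max_tY_t(\mathbb Z^2),$$
and let $m=\mathbf E\sum_kb_{0k}+\mathbf E\sum_jb_{j0}$ and $Q=\mathbf E\sum b_{jk}^2$. The following is the core of the paper.

**PROPOSITION.** *There is an absolute $\delta_0\in(0,1)$ such that for every array and $0<\delta\le\delta_0$,*
$$\mathbf P\{Y^*\ge\delta\}\le\delta m+C\delta^{-17}\sqrt{mQ}.$$

We may assume $Q>0$. For $j\ge0$, let $\kappa_{jk}=b_{jk}-\mathbf E_jb_{j+1,k}\ge0$, viewed as a measure. Then $b_{jk}=\mathbf E_j\sum_{i\ge j}\kappa_{ik}$, so
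$$Q=\mathbf E\sum_{i,k}\kappa_{ik}\sum_{j\le i}b_{jk}\le\mathbf E\,\kappa(\mathbb Z^2)=\mathbf E\sum_kb_{0k}\le m.\tag{1}$$
Properties 2 and 3 also give
$$\mathbf E_jb_{j+u,k}\le\frac1{u+1}\qquad(j,u\ge0).\tag{2}$$

A *band* is a dyadic interval $J$ of nonnegative rows, of any length $\ell=1,2,4,\dots$. Put $v_J(j)=\sum_{k\in J}\mathbf E_jb_{j+\ell,k}$ and $v_J=\max_{j\ge0}v_J(j)$.

**LEMMA 1.** $\sum_J\mathbf Ev_J^2\le CQ$.

**PROOF.** For $\ell\le2$, use $v_J^2\le2\sum_j\sum_{k\in J}b_{jk}^2$. Let $\ell\ge4$. We have $v_J(j)=\mathbf E_j\kappa([j+\ell,\infty)\times J)$. Cover $[j+\ell,\infty)$ by the intervals $[j+3L,j+6L)$, where $L\ge\ell/4$ is a power of two. Each meets at most four dyadic intervals $I$ of length $L$, and these have $\min I\ge j+2L$. Hence
$$v_J\le4\sum_{L\ge\ell/4}\max_{|I|=L}\xi_{IJ},\qquad \xi_{IJ}=\max_{0\le j\le\min I-2L}\mathbf E_j\kappa(I\times J),$$
where only intervals with $\min I\ge2L$ occur.

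For each $h\in[\min I-2L,\min I-L)$, the inequalities of Doob and Cauchy–Schwarz yield
$$\mathbf E\xi_{IJ}^2\le4\ell\sum_{k\in J}\mathbf E\big(\mathbf E_h\kappa(I\times\{k\})\big)^2\le4\ell\sum_{k\in J}\mathbf E\big[\kappa(I\times\{k\})\,b_{hk}\big].$$
Average over $h$, and use $v_J^2\le C\sum_L(L/\ell)^{1/2}\sum_{|I|=L}\xi_{IJ}^2$. Since $\sum_{\ell\le4L}(\ell/L)^{1/2}\le C$, the sum over $J$ is at most
$$C\,\mathbf E\sum_{i,k}\kappa_{ik}\sum_L\ \sum_{h:\,L<i-h<3L}b_{hk}\le CQ$$
by (1). □

Fix $\epsilon\le1/100$ and $\Lambda=\lceil24/\epsilon\rceil$. For a band $J$ with top row $k_J$, set
$$J^0=[k_J,\,k_J+\ell-1],\qquad J^+=[k_J+2\ell-1,\,k_J+\Lambda\ell].$$
Scan the columns from the left. Call $j$ a *trigger* for $J$ if $\sum_{k\in J^+}b_{jk}\ge\epsilon$ and $J$ has no trigger in $(j-\ell,j)$. The following points are *stops*:

* (a) $(0,k)$, for every row $k$;
* (b) $(j,k)$ and $(j+1,k)$, whenever $b_{jk}\ge\epsilon$;
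* (c) $(j+\ell,k)$ for $k\in J$, whenever $j$ is a trigger for $J$.

Whether $(j,k)$ is a stop is $\mathcal F_j$-measurable.

**LEMMA 2.** *The sum of $b_{jk}$ over the stops of types (b) and (c) has expectation at most $C\epsilon^{-4}\sqrt{mQ}$.*

**PROOF.** Type (b) contributes at most $2Q/\epsilon$. Type (c) contributes at most $\mathbf E\sum_J\sum_\tau v_J(\tau)$, where $\tau$ runs over the triggers for $J$.

Let $K=\lceil2\Lambda/\epsilon\rceil$. By (2), $\sum_{k\in J^+}\mathbf E_\tau b_{\tau+K\ell,k}\le\epsilon/2$. Therefore $\mathbf E_\tau\kappa([\tau,\tau+K\ell)\times J^+)\ge\epsilon/2$. For fixed $J$, each column lies in at most $K$ of these intervals. With $\bar v_J(j)=\max_{0\le i\le j}v_J(i)$, the contribution is thus at most
$$\frac{2K}\epsilon\,\mathbf E\sum_J\sum_j\kappa(\{j\}\times J^+)\,\bar v_J(j).\tag{3}$$

Let $\theta=\sqrt{m/Q}$. For $\alpha\in2^{\mathbb Z}$ and $k\in J^0$, let $\rho_{\alpha k}$ be the first $j$ with $\bar v_J(j)\ge\alpha$ and $b_{jk}<\theta\alpha/\ell$. Considering the $\alpha$ with $\alpha\le\bar v_J(j)<2\alpha$, we see that
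$$\bar v_J(j)\le\frac2\theta\sum_{k\in J^0}b_{jk}+\sum_\alpha\sum_{k\in J^0}\frac{2\alpha}\ell\,\mathbf 1\{\rho_{\alpha k}\le j\}.$$
Given two rows $k,k'$, at most $\Lambda$ bands have $k\in J^0$ and $k'\in J^+$. So the first term adds at most $2\Lambda m/\theta$ to the expectation in (3).

For the second term, the event $\{\rho_{\alpha k}=j\}$ lies in both $\mathcal F_j$ and $\mathcal G_k$, and $J^+$ lies above $k$. Writing $\rho=\rho_{\alpha k}$, we get
$$\mathbf E\,\kappa([\rho,\infty)\times J^+)=\sum_{k'\in J^+}\mathbf E[b_{\rho k'};\rho<\infty]\le\Lambda\ell\,\mathbf E[b_{\rho k};\rho<\infty]\le\Lambda\theta\alpha\,\mathbf P\{v_J\ge\alpha\}.$$
So the second term adds at most $C\Lambda\theta\sum_J\mathbf Ev_J^2\le C\Lambda\theta Q$. □

## 4. One-sided approximations.

**LEMMA 3.** *Let $0\le j<t-k$. If, given $\mathcal F_j$, row $k$ has positive probability of having no stop in $(j,t-k]$, then*
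$$\sum_{k\le k'<t-j}\mathbf E_jb_{t-k',k'}\le2\epsilon.$$

**PROOF.** Call $t-j-k'$ the depth of row $k'$, and let $u$ be the depth of $k$. Note that $b_{jk}<\epsilon$ by rule (b). If the entries of column $j$ at depths $0,\dots,u-1$ sum to less than $\epsilon$, we are done. Otherwise let $u_0<u$ be the first depth at which their running sum reaches $\epsilon$.

Let $J\ni k$ be the longest band with $3\ell-2\le u-u_0$. Then $(u-u_0)/6<\ell\le u$. If $u\le\Lambda\ell$, then $J^+$ contains all depths $0,\dots,u_0$. This gives a trigger in $(j-\ell,j]$, and hence a certain stop in $(j,t-k]$, which is excluded.

So $u-u_0<6u/\Lambda$, and therefore $u-u_0\le12u_0/\Lambda$. By (2), the depths $u_0,\dots,u$ contribute at most $24/\Lambda\le\epsilon$. The smaller depths contribute less than $\epsilon$. □

Define a random measure $U_t$ on $\mathbb Z^2$ by its atoms
$$U_t(j,k)=\mathbf E_j\big[b_{t-k,k}\,\mathbf 1\{j\text{ is the last stop of row }k\text{ in }[0,t-k]\}\big].$$
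Let $V_t$ be its mirror image. At a stop, $U_t(j,k)$ is zero for $t<j+k$, equals $b_{jk}$ at $t=j+k$, and is nonincreasing afterwards. Elsewhere it vanishes.

Let $T$ be the sum of $b$ over the stops plus its sum over the mirrored stops. Let $T'$ be the same quantity for types (b) and (c) only. In total variation norm,
$$\sum_t\Delta_t\le2T,\qquad\text{where }\Delta_t=\|U_t-U_{t-1}\|+\|V_t-V_{t-1}\|.\tag{4}$$

Lemma 3, applied to the lowest contributing row, shows that
$$Z_j:=\sum_{k<t-j}\mathbf E_j\big[b_{t-k,k}\,\mathbf 1\{\text{no stop of row }k\text{ in }(j,t-k]\}\big]\le2\epsilon.\tag{5}$$
In particular, the atoms of $U_t$ in one column with $j+k<t$ sum to at most $2\epsilon$. Together with rule (b), this gives $|Y_t(R)-U_t(R)|\le3\epsilon$ whenever $R$ lies in one column.

A *forward probe* is a pair $(\tau,t)$, where the column $\tau\ge0$ is a stopping time for $(\mathcal F_j)$ and the time $t$ is $\mathcal F_\tau$-measurable. It *exists* if $\tau<\infty$, and it *faces* the rectangles strictly to the right of $\tau$. Put $\gamma=16\epsilon^{1/4}$. The probe is *accurate* if $|Y_t(R)-U_t(R)|\le\gamma$ for all rectangles $R$ that it faces. *Backward probes* are the mirror images. They use $V_t$ and face the rectangles above their row.

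**LEMMA 4.** *On $\{\tau<\infty\}$, the conditional probability given $\mathcal F_\tau$ that a forward probe is inaccurate is at most*
$$\beta:=\min\{1,\ C\epsilon^{-1}\exp(-\epsilon^{-1/4}/12)\}.$$

**PROOF.** By conditioning, take $\tau$ and $t$ constant. Let $y_j$ and $u_j$ be the masses of column $j$ under $Y_t$ and $U_t$. Let $\bar y_j$ and $\bar u_j$ be their sums over $(\tau,j]$.

The variable $Z_j'=Z_j+y_j-u_j$ is the sum over $k\le t-j$ of $\mathbf E_j[b_{t-k,k}\mathbf 1\{\text{no stop in }[j,t-k]\}]$. Thus
$$\mathbf E_{j-1}Z_j'=Z_{j-1},\qquad0\le Z_j'\le3\epsilon.\tag{6}$$
Let $a=\epsilon^{-1/2}$ and $\zeta=3\sqrt\epsilon$. The mean value theorem for $\log(1\pm az)$ gives
$$(1+aZ_j)e^{a((1-\zeta)y_j-u_j)}\le1+aZ_j',\qquad(1-aZ_j)e^{a(u_j-(1+2\zeta)y_j)}\le1-aZ_j'.$$
So the left sides become supermartingales when $y_j,u_j$ are replaced by $\bar y_j,\bar u_j$. Outside an event of probability $4\exp(-\epsilon^{-1/4})$, we therefore have $|\bar y_j-\bar u_j|\le\epsilon^{1/4}+2\zeta\bar y_j$ for all $j$.

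Since $\mathbf E_j\sum_{i\ge j}y_i\le1$, we have $\mathbf E_\tau\bar y_\infty^r\le r!$. Hence $\bar y_\infty\le\epsilon^{-1/4}$ outside an event of probability $2\exp(-\epsilon^{-1/4}/2)$. Off both events, $Y_t$ and $U_t$ differ by at most $14\epsilon^{1/4}$ on every interval of full columns to the right of $\tau$.

To pass to rectangles, say that an atom at $(j,k)$, with $j>\tau$, *straddles* the columns in $[j,t-k)$. Let $\Xi$ be the largest total mass of atoms straddling a common column. Fix a nonzero atom with $j<t-k$. By Lemma 3, (5) and (6), the straddling atoms located in the columns $[j,t-k)$ have expected mass at most $6\epsilon$ given $\mathcal F_j$. All atoms to the right of $\tau$ have expected mass at most $1$.

Order any $r$ atoms straddling a common column from left to right. Each is then located in a column straddled by its predecessor, so $\mathbf E_\tau\Xi^r\le r!\,(6\epsilon)^{r-1}$. Hence $\Xi\le\epsilon^{1/4}$ outside an event of probability $C\epsilon^{-1}\exp(-\epsilon^{-3/4}/12)$.

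Finally, $Y_t(I\times J)$ is the $Y_t$-mass of the columns $I\cap(t-J)$. The $U_t$-mass of these columns differs from $U_t(I\times J)$ only through atoms for which exactly one of $j$ and $t-k$ lies in $t-J$. Such atoms have total mass at most $2\Xi$. □

We also need a local version. Fix a rectangle $S$, a time $t$ and a column $j\ge0$. Write $S^{>j}$ for the part of $S$ to the right of $j$. Let $\sigma$ be the first column at which the accumulated $(Y_t+U_t)$-mass of $S^{>j}$ exceeds $\gamma$. Splitting a rectangle into its parts before, at and after $\sigma$ shows that
$$|Y_t(R)-U_t(R)|>3\gamma\text{ for some }R\subset S^{>j}\ \Longrightarrow\ (\sigma,t)\text{ exists and is inaccurate}.\tag{7}$$

## 5. Agreement of the two approximations.

An interval of times is *quiet* if the sum of $\Delta_t$ over it is at most $\gamma$. A *conflict* consists of a rectangle $R$ and six probes facing it, such that:

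* the odd-numbered probes are forward and the even-numbered ones are backward;
* their times satisfy $t_1\le t_2\le t_3\le t_4<\min(t_5,t_6)$ and lie in one quiet interval;
* $|U_{t_1}(R)-V_{t_1}(R)|\ge20\gamma$.

**LEMMA 5.** *Take $M$ forward and $M$ backward probes, each existing with probability at most $Mm$. Outside an event of probability $C(M^{-1}+M^{10}\gamma^{-2}\sqrt\beta)\,m$, all existing probes are accurate and form no conflict.*

**PROOF.** By Lemma 4, some probe is inaccurate with probability at most $2M^2\beta m$. To exclude conflicts, we show that a disagreement has small conditional probability at a forward time, and then use the backward probes to conclude that it does not occur.

Let $\eta=M^{-4}$. For each probe, restrict $Y_t$, at the probe's time, to the half-plane that it faces. Let $\nu$ be the sum of these $2M$ measures, each of which has expected mass at most $m$.

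For a power of two $w\ge1$ and multiples $p,q$ of $w$, put $F=(w,p,q)$ and
$$S_F=[p-32w,p-3w]\times[q+w,q+16w],\qquad\Gamma_F=[p-w,p+2w]\times[q-2w,q+w].$$
Call $F$ a *frame* if $p\ge3w$ and $q\ge0$. For a frame, define
$$A_F=\Big\{\max_{k\ge0}\mathbf E^k\nu(\Gamma_F)>\eta\gamma\Big\},\qquad c_F=\mathbf P\{A_F\mid\mathcal F_{p-3w}\}.$$

*Step 1. We show that*
$$\sum_F\mathbf Ec_F^2\le CM^2(\eta\gamma)^{-2}m.\tag{8}$$
Let $L_k=\mathbf E^k\nu(\Gamma_F)$ and $\bar L_k=\mathbf E_{p-3w}L_k$. Let $\rho$ be the first $k$ with $L_k>\eta\gamma$. Resample the digits of $x_1$ after position $p-3w$, and mark the resulting copies by primes. Then
$$\mathbf Ec_F^2\le2\mathbf P\{\rho\le\rho'<\infty\}\le\frac2{\eta\gamma}\mathbf E[L'_\rho;\rho<\infty]\le\frac2{(\eta\gamma)^2}\mathbf E[L_\rho\bar L_\rho;\rho<\infty].$$
By optional stopping and Doob's inequality, the last expectation is at most $\mathbf E[\bar L_\infty\max_k\bar L_k]\le2\mathbf E\bar L_\infty^2$.

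Now let $\mu$ be one of the summands of $\nu$, and let $\mu_k$ be its mass in row $k$ of $\Gamma_F$. For $h\in[p-3w,p-2w)$, we claim that
$$\mathbf E\big(\mathbf E_h\mu(\Gamma_F)\big)^2\le8w\sum_k\mathbf E[\mu_kb_{hk}].\tag{9}$$
For a forward probe, optional stopping along row $k$ gives $\mathbf E_h\mu_k\le b_{hk}$, and (9) follows by Cauchy–Schwarz. For a backward probe, $\mu_k$ is $\mathcal G_k$-measurable, and optional stopping along the columns gives
$$\mathbf E^k\sum_{k'\ge k}\mathbf E_h\mu_{k'}\le\sum_{j=p-w}^{p+2w}\mathbf E_hb_{jk}\le4wb_{hk}\qquad(k\ge0).$$
Expanding the square proves (9) again.

The left side of (9) is smallest at $h=p-3w$. Average over $h$, noting that $w<j-h\le5w$ for $(j,k)\in\Gamma_F$. Each point lies in boundedly many $\Gamma_F$ for each $w$, and row sums are at most $1$. Hence $\sum_F\mathbf E(\mathbf E_{p-3w}\mu(\Gamma_F))^2\le Cm$, and (8) follows.

*Step 2. Forward probes.* For deterministic $j$ and $t$, let $\phi_F(j,t)$ be the conditional probability, given $\mathcal G_q$, that $|U_t(R)-V_t(R)|>6\gamma$ for some rectangle $R\subset S_F^{>j}$. It vanishes unless $j<p-3w$. We consider only frames with $|p+q-t|\le17w$, and call them *near* $t$.

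Let $v^F$ be the sum of the mirrored quantities $v_I$ of Lemma 1 over the bands $I$ of columns that have length $w$ and meet $[p-33w,p+16w]$. Let $\phi'$ be defined like $\phi_F$, with the condition $|Y_t(R)-U_t(R)|>3\gamma$.

The atoms of $V_t$ are conditional expectations of disjoint parts of the entries of $Y_t$. So the mirror images of (7) and Lemma 4, with Markov's inequality, give $\phi_F\le\phi'+\phi''$, where
$$\phi''=\frac{2\beta}\gamma\sum_{i=p-32w}^{p-3w}\mathbf E^qb_{i,q+w}\le\frac{2\beta}\gamma\,v^F.$$
Both $\phi'$ and $\phi''$ are $\mathcal F_{p-3w}$-measurable.

To bound $\phi'^2$, take two independent continuations of $x_2$ after digit $q$, and fix them. Apply (7) to both. Apply Lemma 4 to the one whose $\sigma$ comes later. This gives
$$\mathbf E_j\phi'^2\le2\beta\gamma^{-2}\,\mathbf E_j\big(\mathbf E^q(Y_t+U_t)(S_F^{>j})\big)^2.$$
Here $\mathbf E^qU_t(S_F^{>j})=\sum_{i>j}\mathbf E_i\xi_i$ for variables $\xi_i\ge0$ with
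$$\sum_i\xi_i\le\sum_{k=q+w}^{q+16w}\mathbf E^qb_{t-k,k}\le v^F.$$
The same bound holds for $\mathbf E^qY_t(S_F)$. The dual form of Doob's inequality, $\|\sum\mathbf E_i\xi_i\|_2\le2\|\sum\xi_i\|_2$, applied conditionally, yields $\mathbf E_j\phi'^2\le C\beta\gamma^{-2}\mathbf E_j(v^F)^2$.

For a forward probe $(\tau,t)$, let $r_F$ be $\phi'+\phi''$ evaluated at $(\tau,t)$ if $F$ is near $t$ and $\tau<p-3w$, and zero otherwise. For given $t$, each band enters boundedly many $v^F$. Lemma 1 therefore gives $\mathbf E\sum_Fr_F^2\le C\beta\gamma^{-2}m$.

As $r_F$ is $\mathcal F_{p-3w}$-measurable, $\mathbf E[r_F\mathbf 1_{A_F}]=\mathbf E[r_Fc_F]$. Use (8), Cauchy–Schwarz and Markov's inequality. Outside an event of probability $CM^{10}\gamma^{-2}\sqrt\beta\,m$, every existing forward probe satisfies
$$\sum_{F\text{ near }t}\phi_F(\tau,t)\mathbf 1_{A_F}+\max_{F\text{ near }t}\phi_F(\tau,t)\le\eta.\tag{10}$$

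*Step 3. Pairs of backward probes.* Take two existing backward probes with times $s\le s'$. Let $k^*$ be the higher of their rows, and condition on $\mathcal G_{k^*}$. For each $w$, take the triple $F_w$ with
$$p=w\lfloor(s-k^*)/w\rfloor,\qquad q=q_w=w\lceil k^*/w\rceil.$$
Write $S_w$ and $\Gamma_w$ for its rectangles. The rows $q_w\ge k^*$ are nondecreasing in $w$.

Restrict $\log_2w$ to one residue class modulo $6$. For $w'<w$ in this class, $S_{w'}\cup\Gamma_{w'}\subset\Gamma_w$. In particular, $S_w$ lies to the left of $S_{w'}$. Call $w$ *heavy* if $\mathbf E^{k^*}\nu(\Gamma_w)>\eta\gamma$. Since the $\Gamma_w$ are nested, with conditional probability at least $1-\eta$,
$$\text{every }w\text{ in the class with }\nu(\Gamma_w)\ge\gamma\text{ is heavy}.\tag{11}$$

Let $\mathcal W$ consist of those $w$ in the class for which $F_w$ is a frame, $16w>s'-s$, and $64w$ is heavy. It is finite, and all its members but at most one are heavy.

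Let $B_w(j)$ be the event that some rectangle $R\subset S_w^{>j}$ has $|U_t(R)-V_t(R)|>6\gamma$ for *all* $t\in[s,s']$. Put $\psi_w(j)=\mathbf P\{B_w(j)\mid\mathcal G_{q_w}\}$. For $w\in\mathcal W$, let $j_w$ be the least $j\ge0$ with
$$\sum_{w'\in\mathcal W,\ w'\le w}\psi_{w'}(j)\le\eta.$$
This column is $\mathcal G_{q_w}$-measurable. If $w$ is the largest scale with $\psi_w(j_w)>0$, then $j_w$ is to the left of all earlier $S_{w'}$, so $\psi_{w'}(j_{w'})\le\psi_{w'}(j_w)$. Consequently $\sum_w\psi_w(j_w)\le\eta$. With conditional probability at least $1-\eta$,
$$\text{none of the events }B_w(j_w),\ w\in\mathcal W,\text{ occurs}.\tag{12}$$
Over all pairs and classes, (11) or (12) fails with probability at most $12M^3\eta m=12m/M$.

Suppose now that a forward probe $(\tau,t)$ with $s\le t\le s'$ satisfies (10). The frames $F_w$, $w\in\mathcal W$, are near $t$, and $\psi_w(\tau)\le\phi_{F_w}(\tau,t)$. Heaviness of $w$ implies $A_{F_w}$. So $\sum_w\psi_w(\tau)\le\eta$, whence $\tau\ge j_w$ for all $w\in\mathcal W$. By (12),
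$$\text{none of the events }B_w(\tau),\ w\in\mathcal W,\text{ occurs}.\tag{13}$$

*Step 4. There is no conflict.* Discard all the exceptional events above and their mirror images, and suppose that a conflict remains. Let $j^*$ be the larger column of probes 1 and 3, and $k^*$ the larger row of probes 2 and 4. Put $W=t_1-j^*-k^*$. Since $U_{t_1}$ and $V_{t_1}$ live on $\{j+k\le t_1\}$, we may assume
$$R\subset(j^*,j^*+W]\times(k^*,k^*+W].$$

By the accuracy of probes 5 and 6, any subrectangle of $R$ inside $\{j+k\le t_4\}$ has $U_{t_1}$-mass and $V_{t_1}$-mass at most $2\gamma$. Hence $t_4<t_1+W$. Also, (5) at time $t_5$ and its mirror image bound $U_{t_1}(R)$ and $V_{t_1}(R)$ by $2\epsilon W+\gamma$. Hence $W\ge8$.

Cut $R$ at column $j^*+W/2$ and row $k^*+W/2$. At time $t_1$, the upper right part has no mass, and the lower left part has masses at most $2\gamma$. So one of the other two parts, $R_1$, has $|U_t(R_1)-V_t(R_1)|\ge8\gamma$ throughout the quiet interval. The accuracy of probes 1 and 2 gives $\nu(R_1)\ge\gamma$.

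If $R_1$ is the upper left part, apply Step 3 to probes 2 and 4, with $W/16<w\le W/8$. As $t_2-k^*\in[j^*+W,j^*+2W)$, we have $R_1\subset S_w\subset\Gamma_{64w}$. By (11), $w\in\mathcal W$. Then probe 3 contradicts (13).

If $R_1$ is the lower right part, use the mirror argument with the pair 1, 3 and the intermediate probe 2. □

## 6. Counting the oscillations.

A *$\delta$-drop* is a triple $(R,s,t)$ with $R\subset[0,N]^2$, $0\le s<t\le2N+1$ and $Y_s(R)-Y_t(R)\ge\delta$. Let $D(\delta)$ be the largest number of $\delta$-drops with disjoint intervals $[s,t)$.

A family of probes is *complete* if, for every $\gamma$-drop $(R,s,t)$, each of $[s,t)$ and $(s,t]$ contains:

* the time of a forward probe whose column is at most the last column of $R$;
* the time of a backward probe whose row is at most the top row of $R$.

**LEMMA 6.** *At any sample point where a family of probes is complete, accurate and free of conflicts,*
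$$Y^*\le3T'+7\gamma,\qquad D(1000\gamma)\le C(T/\gamma+1)^5.$$

**PROOF.** To *split $R$ at time $s$* means to choose a column $i$ and form
$$R'=R\cap\{j\le i,\ k\ge s-i\},\qquad R''=R\cap\{j>i,\ k<s-i\}.$$
These carry all of $Y_s(R)$. By completeness, a $\gamma$-drop of either one produces probes facing the other.

By (5) and rule (b), each of $U_t$ and $V_t$ has total mass at most $T'+\gamma$. The same bound holds for each entry $b_{jk}$. If $Y_s(\mathbb Z^2)>3T'+7\gamma$, we can thus split $[0,N]^2$ into two parts of $Y_s$-mass at least $T'+3\gamma$. Let $t>s$ be the first time when one of them has mass at most $T'+2\gamma$. Some probe with time in $[s,t)$ faces the other part, and it cannot be accurate. This proves the first bound.

Let $\delta=1000\gamma$. Fix a quiet interval, and write $U,V$ for the measures at its first time. At each of its times, all entries of $Y_t$ are at most $\gamma$, by rule (b).

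*Claim.* For a $\delta$-drop $(R,s,t)$ with $[s,t]$ in this interval, some rectangle with $|U-V|>30\gamma$ is faced by a forward and a backward probe with times in $(s,t]$.

Remove from $R$ a left part whose drop lies in $[\gamma,2\gamma]$, and then a bottom part with the same property. The remaining rectangle $R_0$ drops by at least $\delta-4\gamma$. It is faced by probes of both kinds with times in $(s,t]$. Let $t_0$ be the time of the forward one.

Suppose that $|U-V|\le30\gamma$ on all subrectangles of $R_0$, and put $e_r=Y_r-U$. On subrectangles of $R_0$, we have $|e_{t_0}|\le2\gamma$. We also have $|e_r|\le32\gamma$ on any subrectangle faced by a probe with time $r\in[s,t]$. Each row or column of $R_0$ has $U$-mass at most $3\gamma$. So moving a split by one column changes $e_r(R')$ by at most $6\gamma$.

Either $e_s(R_0)\ge\delta/3$ or $e_t(R_0)\le-\delta/3$.

In the first case, split $R_0$ at time $s$. Since $e_s(R')+e_s(R'')\ge\delta/3$, we can make both terms at least $\delta/8$. Let $r\le t_0$ be the first time after $s$ when one of them is at most $\delta/16$. That part has dropped by more than $\gamma$. So the other is faced by a probe with time in $[s,r)$, when its error exceeds $\delta/16>32\gamma$. This is a contradiction.

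In the second case, split $R_0$ at time $t_0$. The two leftover rectangles have $U$-mass at most $2\gamma$ each. So we can make both $e_t(R')$ and $e_t(R'')$ at most $-\delta/8$. Let $r\ge t_0$ be the last time before $t$ when one of them is at least $-\delta/16$. A probe with time in $(r,t]$ faces the other, which is again a contradiction. The claim is proved.

Mark at most $T/\gamma$ columns so that every run of unmarked columns has $(U+V)$-mass at most $\gamma$. Mark rows in the same way. Shrink the rectangle of the claim until its extreme rows and columns are marked. It still has $|U-V|>26\gamma$, and it is now one of at most $(T/\gamma+1)^4$ rectangles.

Five time-disjoint drops leading to the same rectangle would form a conflict: take probes 1 through 4 from the first four drops, and probes 5 and 6 from the last. So a quiet interval contains at most $4(T/\gamma+1)^4$ time-disjoint $\delta$-drops.

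By (4), deleting at most $2T/\gamma$ times leaves only quiet intervals. Each deleted time lies in $[s,t]$ for at most two drops of a time-disjoint family. The second bound follows. □

**PROOF OF THE PROPOSITION.** We prove along with it that, for $\delta\le\delta_0$,
$$\mathbf P\{Y^*\ge\delta\}\le\delta^{-100}m,\qquad\mathbf P\{\max(D(\delta),Y^*)>\delta^{-100}\}\le\delta m.\tag{14}$$
For $\delta\le1/(2N+2)$, (14) is trivial, because $D(\delta)$ and $Y^*$ are at most $2N+1$ and $\mathbf EY^*\le(2N+1)m$. It therefore suffices to derive both (14) and the Proposition at $\delta$ from (14) at $\delta'=\delta/4000$.

Choose $\epsilon$ so that $\gamma=\delta/1000=4\delta'$. Put $\tau_0=-1$. Let $\tau_i$ be the first column $j$ such that some $\gamma/2$-drop has all its columns in $(\tau_{i-1},j]$.

At $\tau_i$, consider all $\gamma/2$-drops with columns at most $\tau_i$. The greedy rule for intervals selects at most $D(\delta')$ times that meet all their intervals $[s,t)$. For each selected time $r$, take the forward probes $(\tau_i,r)$ and $(\tau_i,r+1)$. Construct backward probes symmetrically.

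This family is complete. Indeed, given a $\gamma$-drop, take the last $\tau_i$ not exceeding its last column. The part to the right of $\tau_i$ is not a $\gamma/2$-drop, so the remaining part is one.

Next we count the $\tau_i$. Choose $D(\delta')$ times meeting the intervals of all $\delta'$-drops. If $(R,s,t)$ is a $\gamma/2$-drop, then $R$ still has mass at least $\delta'$ at the first chosen time from $s$ on. Hence there are at most $D(\delta')Y^*/\delta'$ column-disjoint $\gamma/2$-drops.

Keep only the first $M=\lceil\delta'^{-302}\rceil$ probes of each kind. By (14) at $\delta'$, nothing is lost outside an event of probability $\delta'm$. A probe exists only if $Y^*\ge\delta'$, which has probability at most $Mm$.

Now apply Lemma 5. The number $\beta$ is exponentially small in $1/\delta$, while $M$ is polynomial in $1/\delta$. If the absolute constant $\delta_0$ is small, Lemma 6 therefore applies outside an event of probability $\delta m/2$.

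By Lemma 2, $\mathbf ET'\le C\delta^{-16}\sqrt{mQ}$ and $\mathbf ET\le C\delta^{-16}m$. Thus
$$\mathbf P\{Y^*\ge\delta\}\le\delta m/2+\mathbf P\{T'\ge\delta/4\}\le\delta m+C\delta^{-17}\sqrt{mQ}\le\delta^{-100}m.$$
Also $T\le\delta^{-18}$ outside an event of probability $C\delta^2m\le\delta m/2$. Lemma 6 then bounds $D(\delta)$ and $Y^*$ by $C\delta^{-95}\le\delta^{-100}$. □

## 7. The maximal inequalities.

**LEMMA 7.** *Let $h\ge0$ be integrable on $[0,1)^2$, let $0\le r\le s$ be integers, and put $\theta=2^{-(s-r)/100}$. For $\lambda>0$,*
$$\mathbf P\Big\{\max_{t\le2^s}\sum_{j+k=t,\ j\le2^r}h_{jk}>2^s\theta\lambda\Big\}\le\frac{C\theta\|h\|_1}\lambda.$$

**PROOF.** Let $N=2^s$ and $L=N\lambda/(\theta\delta_0)$. For $0\le j\le2^r$ and $0\le k\le N$, set $b_{jk}=h_{jk}/L$ if the submatrix of $(h_{j'k'})$ on $[0,j]\times[0,k]$ has all row and column sums at most $L$. In all other cases set $b_{jk}=0$. This is an array. By the mirror image of (1),
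$$m\le\frac{C\theta\|h\|_1}\lambda,\qquad Q\le\mathbf E\sum_jb_{j0}\le\frac{C\theta^{101}\|h\|_1}\lambda.$$

On $[0,2^r]\times[0,N]$, the row sums of $(h_{jk})$ form a martingale in $k$, and the column sums form a martingale in $j$. By Doob's inequality, no entry is discarded outside an event of probability $4N\|h\|_1/L$. Apply the Proposition with $\delta=\delta_0\theta^2$. □

**PROOF OF THEOREM 3.** We may assume $\lambda\ge\|f\|_1$. Take the Calderón–Zygmund decomposition $f=g+\sum_{i\ge1}d^{(i)}$ at height $\lambda$. Here $0\le g\le4\lambda$, and $d^{(i)}$ is supported on the selected squares of side $2^{-i}$, with mean zero on each. The selected squares have total area at most $\|f\|_1/\lambda$.

Put $h^{(r)}=\sum_{2^{r-1}<i\le2^r}|d^{(i)}|$, so that $\sum_r\|h^{(r)}\|_1\le2\|f\|_1$. Off the selected squares, $d^{(i)}_{jk}=0$ unless $\min(j,k)<i<\max(j,k)$. If $s\ge0$ is minimal with $t\le2^s$, we therefore have there
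$$\sum_{j+k=t}f_{jk}\le4\lambda(t+1)+\sum_{r\le s}\ \sum_{j+k=t,\ \min(j,k)\le2^r}h^{(r)}_{jk}.$$

Apply Lemma 7 and its mirror image to $h^{(r)}$, for all $s\ge r$. The exceptional sets have total area at most $C\|f\|_1/\lambda$. Outside them, the right side is at most $C\lambda(t+1)$ for every $t$. □

**PROOF OF THEOREM 2.** If $2^{-t-2}<r\le2^{-t-1}$, then $|H_r|\ge(t+1)2^{-t}/C$, and
$$H_r\subset\bigcup_{j+k=t}[-2^{-j},2^{-j}]\times[-2^{-k},2^{-k}].$$

We use the familiar device of shifted grids. For $j\ge0$, consider the dyadic intervals of length $8\cdot2^{-j}$ and their translates by $8/3$. Endpoints of the two systems are at least a third of that length apart. So every interval of length $2\cdot2^{-j}$ lies inside a member of one system.

The maximal function is thus at most $C$ times a sum of four dyadic maximal functions, one for each choice of systems on the two axes. Theorem 3 applies on each square of side $8$, and the weak type inequality follows.

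As $r\downarrow0$, the fraction of $H_r$ outside any fixed neighborhood of the origin tends to zero. So the convergence holds for continuous functions of compact support. These are dense in $L_1$, and the weak type inequality extends the convergence to all $f$. □

## 8. Universal consistency.

**PROOF OF THEOREM 1.** Let $G_x(r)=\mathbf P\{|X_{11}-x_1|\,|X_{12}-x_2|\le r\}$. Outside $x+H_r$, this event forces one coordinate of $X_1$ to be within $r$ of the same coordinate of $x$. By Lebesgue's theorem for the marginals, that has probability $O(r)$ at almost all $x$. Theorem 2 thus gives, at almost all $x$,
$$G_x(r)=4r\log(1/r)\,(f(x)+o(1)),\qquad r\downarrow0.$$

Fix such an $x$ and $c>0$, and put $r_n=k_n/(4cn\log(n/k_n))$. We have $g_n(x)\ge c$ if and only if at least $k_n$ of the $n$ products are at most $r_n$. Their number is binomial $(n,G_x(r_n))$. If $k_n/n\to0$, then $\log(1/r_n)\sim\log(n/k_n)$, and so
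$$nG_x(r_n)/k_n\to f(x)/c.\tag{15}$$

By Chernoff's bound, for some $a=a(x,c)>0$ and all large $n$,
$$\mathbf P\{g_n(x)\ge c\}\le e^{-ak_n}\ \text{ if }c>f(x),\qquad\mathbf P\{g_n(x)<c\}\le e^{-ak_n}\ \text{ if }c<f(x).$$
This proves convergence in probability. When $k_n/\log n\to\infty$, the Borel–Cantelli lemma gives almost sure convergence.

For necessity, let $f$ be uniform on the unit square. Suppose first that $k_n/n\to\alpha>0$ along a subsequence. If $\alpha=1$, then $g_n\to\infty$ on the square, since $R_n\le1$ there. If $\alpha<1$, then $g_n(x)$ tends in probability to $\alpha/(4\log(1/\alpha)G_x^{-1}(\alpha))$. The quantile $G_x^{-1}(\alpha)$ is continuous in $x$, and it is four times as large at a corner as at the center. So the limit differs from $1$ on a set of positive area.

Hence consistency requires $k_n/n\to0$. If $k_n$ equals a constant $k$ along a subsequence, then (15) with $c=2$ shows that, at almost all $x$ in the square,
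$$\mathbf P\{g_n(x)\ge2\}\to\mathbf P\{\mathrm{Poisson}(k/2)\ge k\}>0$$
along that subsequence. So $k_n\to\infty$ is necessary too. □
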